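\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\bias}{{\rm bias}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{On the Covering Radius of Random Self-Orthogonal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Xing and Zhang showed that, below capacity, every Hamming ball contains few words of a random self-orthogonal code. We ask whether, just above capacity, every ball contains at least one, and we show that it does. Over a fixed finite field and at rates bounded away from zero, the covering radius of a random Euclidean self-orthogonal code of length $n$ exceeds the sphere-covering bound by $\Theta(\log n)$ with high probability. This includes self-dual codes and doubly-even self-dual codes, whenever they exist. The upper bound follows from an equidistribution theorem for random isotropic subspaces, which has two further consequences. First, a random stabilizer code spreads any prescribed set of errors almost evenly over all syndromes, provided that the errors outnumber the syndromes by a sufficiently large polynomial factor and, in even characteristic, that $\Omega(\log n)$ qudits are encoded. Second, there are integral unimodular lattices in $\mathbb{R}^n$ of covering radius $\sqrt{n/(2\pi e)}+o(1)$. The main tool is a random walk through neighbouring self-dual codes.
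\end{abstract}

\section{Introduction}

List decoding and covering both concern the number of codewords in a Hamming ball. A code is list-decodable if this number is small for every center, and it is a covering if the number is positive for every center. For an unstructured random code, the first property ends and the second begins at the same asymptotic rate.

For a structured ensemble the two properties call for different arguments. A failure of list decoding is witnessed by a few codewords, and the possible witnesses can be counted. A failure of covering involves the whole code. In this paper we settle the covering problem for random self-orthogonal codes.

\subsection{The sphere-covering bound}
Let $B_r\subseteq\F_q^n$ be the Hamming ball of radius $r$ about $0$. The covering radius $\rho(C)$ of a code $C$ is the least $r$ with $C+B_r=\F_q^n$. If $C$ has dimension $k$, a ball of radius $r$ contains on average
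\[\mu_r=|B_r|\,q^{k-n}\]
codewords. Hence
\[\rho(C)\ge r(n,k):=\min\{r:\ \mu_r\ge1\}.\]
This is the sphere-covering bound. We have $r(n,k)/n=H_q^{-1}(1-k/n)+o(1)$, where $H_q$ is the $q$-ary entropy function. For binary codes of rate $1/2$ this is about $0.110$.

\subsection{Status of covering by random codes}
Linear codes that attain the bound asymptotically were found by Goblick \cite{Gob} and by Cohen and Frankl \cite{CF}. Blinovsky \cite{Bli} and, independently, Levitin proved that almost all linear codes do so; see \cite[Chapter 12]{CHLL} and \cite{Dor}. Two-sided estimates are now known as well. Dhar and Dvir \cite{DD}, Doron et al.\ \cite{Dor} and Lund \cite{Lund} showed that all cosets of a random linear code meet a sufficiently large set in nearly the same number of points. These theorems do not apply to self-orthogonal codes, which at positive rate form a fraction $q^{-\Theta(n^2)}$ of the linear codes.

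The covering radius of self-dual codes was studied by Assmus and Pless \cite{AP}. General asymptotic upper bounds come from the dual distance. For binary self-dual codes on the Gilbert-Varshamov bound, Tiet\"av\"ainen's inequality \cite{Tie} gives about $0.272n$; see \cite{AB} for later bounds of this type. Direct sums of the extended Golay code have covering radius $n/6$. We know of no earlier proof that any family of binary self-dual codes attains the sphere-covering bound asymptotically.

\subsection{Motivation}
Binary self-dual codes attain the Gilbert-Varshamov bound \cite{MST}. Jin, Xing and Zhang \cite{JXZ} showed that random self-orthogonal codes attain list-decoding capacity, and that random stabilizer codes are list-decodable up to the quantum Gilbert-Varshamov bound. Their converse averages over the received word, and so produces \emph{some} word with a long list. We ask whether, beyond capacity, \emph{every} word has a long list, or at least a nonempty one.

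Here self-orthogonality could matter. A quadratic form may be constant on a whole coset of a self-orthogonal code, as happens for the shadow of a self-dual code \cite{Rains}. So the two-sided theorems above are false for self-dual codes without a further hypothesis.

The classical covering argument also breaks down. It covers most points first, and then adds a few uniformly random generators, each of which squares the uncovered fraction. A generator added to a self-orthogonal code $C$ must lie in $C^\perp$, and when $C$ is almost self-dual there are very few choices.

\subsection{Our work and techniques}
For fixed $q$ and rate bounded away from zero, we prove that almost all Euclidean self-orthogonal $[n,k]$ codes have covering radius $r(n,k)+\Theta(\log n)$ (Theorem \ref{thm:I}). For odd $q\ge5$ we also obtain the asymptotic number of codewords in every ball beyond this range. Behind these results is Theorem \ref{thm:equi}: a sufficiently large set is equidistributed over all cosets of a random isotropic subspace, unless it correlates with a quadratic phase. This also gives our results on stabilizer codes (Theorem \ref{thm:II}) and on lattices (Corollary \ref{cor:lat}).

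Instead of enlarging a code, we replace a self-dual code $C$ by its neighbour $(C\cap v^\perp)+\F_qv$, in the sense of Kneser \cite{Kne}. The vector $v$ now ranges over at least a fraction $1/q$ of the whole space. As in \cite{Gob,Bli,ADM,Dor}, we use the fact that a random point and its translate by a random vector are independent. The new difficulty is that a step also discards codewords. We therefore follow all Fourier coefficients of all cosets together, and show that a family of mixed norms of this array decreases along the walk. The lower bound on the covering radius uses Brun's sieve, with a count of isotropic tuples in the spirit of \cite{JXZ}.

\subsection{Organization}
Subsections II.A and II.B fix the notation. Subsection II.C states Main Theorem I, the equidistribution theorem and the key lemma. These are proved in Subsections II.D, II.E and II.F, respectively. Subsection II.G treats lattices. Section III treats stabilizer codes and proves Main Theorem II.

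\section{Covering radius of Euclidean self-orthogonal codes}

Random objects are uniform unless stated otherwise. We write $\|X\|_m=(\E|X|^m)^{1/m}$, and we fix a nontrivial additive character $\chi$ of $\F_q$.

\subsection{Quadratic and symplectic forms}
A \emph{formed space} is a finite-dimensional $\F_q$-space $W$ of one of two kinds.
\begin{itemize}
\item An \emph{orthogonal} space carries a quadratic form $Q$ whose polar form $\ip uv=Q(u+v)-Q(u)-Q(v)$ is nondegenerate. A vector $v$ is \emph{singular} if $Q(v)=0$.
\item A \emph{symplectic} space carries a nondegenerate alternating form $\ip uv$. All its vectors are called singular.
\end{itemize}
A subspace is \emph{isotropic} if its vectors are singular and mutually orthogonal. An isotropic subspace of dimension $\frac12\dim W$ is a \emph{Lagrangian}, and $W$ is \emph{split} if it has one.

If $W$ is symplectic and $q$ is even, we fix an auxiliary quadratic form $Q$ with the given polar form. A \emph{phase} is a function
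\[\omega(u)=\chi\big(\beta Q(u)+\ip uy\big),\qquad \beta\in\F_q,\ y\in W.\]
If $W$ is symplectic and $q$ is odd, only $\beta=0$ is allowed. Two auxiliary forms differ by an additive function, so they give the same phases. A phase is \emph{quadratic} if $\beta\ne0$. For nonempty $S\subseteq W$ put
\[\bias(S)=\max_{\omega\ \rm quadratic}|\E_{u\in S}\,\omega(u)|,\]
with $\bias(S)=0$ if there are no quadratic phases.

We use the following standard facts; see \cite{Tay} and \cite[Chapters 5 and 6]{LN}.

\begin{lemma}\label{lem:facts}
Let $W$ be a formed space of dimension $d$.
\begin{enumerate}
\item[(i)] (Witt) The isometry group is transitive on linearly independent $s$-tuples that span an isotropic subspace.
\item[(ii)] If $W$ is orthogonal, the number of singular vectors differs from $q^{d-1}$ by at most $q^{d/2}$. It is at least $q^{d-1}$ if $W$ is split.
\item[(iii)] The mean of a quadratic phase over a coset of a nondegenerate subspace $U$ has modulus $|U|^{-1/2}$.
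\end{enumerate}
\end{lemma}

By (i) and (ii), a random Lagrangian $C$ of a split space of dimension $2N$ satisfies
\begin{equation}\label{eq:point}
\Pr[y\in C]\le q^{1-N}\qquad\text{for each }y\ne0.
\end{equation}

\subsection{Euclidean self-orthogonal codes}
A linear code $C\subseteq\F_q^n$ is \emph{self-orthogonal} if $u\cdot v=0$ for all $u,v\in C$. It is \emph{self-dual} if also $\dim C=n/2$. A binary linear code is \emph{doubly-even} if all its weights are divisible by $4$. We attach a formed space $W$ to each of these ensembles.

For odd $q$, let $E=W=\F_q^n$ with $Q(u)=u\cdot u/2$. For even $q$, every self-orthogonal code lies in $E=\one^\perp$, on which the dot product is alternating. Let $W=E$ if $n$ is odd, and $W=\{u\in E:u_n=0\}$ if $n$ is even. Then $W$ is symplectic, and for even $n$ we have $E=W\oplus\F_q\one$. For doubly-even codes with $4\mid n$, we take the same $E$ and $W$ but regard $W$ as orthogonal, with $Q(u)=\wt(u)/2\bmod 2$.

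Let $\pi:E\to W$ be the identity or the projection along $\one$, as appropriate. In all cases $\dim W\ge n-2$, and every word is within distance $2$ of $W$. Isometries of $W$ extend to $E$, by fixing $\one$ when $E\ne W$, and they permute the codes of the ensemble. Witt's theorem therefore gives the following.

\begin{lemma}\label{lem:red}
Let $C$ be a random $k$-dimensional code from one of these ensembles. Each of $C\cap W$ and $\pi(C)$ has dimension $k$ or $k-1$ and, given its dimension, is a uniformly random isotropic subspace of $W$.
\end{lemma}

\subsection{Covering by random Euclidean self-orthogonal codes}

\begin{thm}[Main Theorem I]\label{thm:I}
For every prime power $q$ and $R\in(0,1/2]$ there are constants $a_1,a_2>0$ such that the following holds for large $n$. Let $Rn\le k\le n/2$ be such that self-orthogonal $[n,k]$ codes over $\F_q$ exist, and let $C$ be a random one.
\begin{enumerate}
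\item[(i)] With probability at least $1-2/n$,
\[r(n,k)+a_1\ln n\ \le\ \rho(C)\ \le\ r(n,k)+a_2\ln n.\]
The same holds for a random doubly-even binary $[n,k]$ code, if $4\mid n$ and such codes exist.
\item[(ii)] Let $q\ge5$ be odd and $r\ge r(n,k)+a_2\ln n$. With probability at least $1-1/n$, every ball of radius $r$ contains $(1\pm1/n)\mu_r$ codewords.
\end{enumerate}
\end{thm}

Apart from its lower bound on $\rho(C)$, this follows from a statement about arbitrary sets, in which $q$ need not be fixed.

\begin{thm}\label{thm:equi}
There is an absolute constant $c$ with the following property. Let $W$ be a formed space of dimension $d$ that has isotropic subspaces of dimension $k\ge2$, and let $D$ be a random one. Let $\emptyset\ne S\subseteq W$ and $0<\epsilon\le1/2$, and put
\[L=(dq/\epsilon)^{c\ln q},\qquad \mu=|S|q^{k-d},\qquad \mu'=|S|q^{-k}.\]
Each of the following holds with probability at least $1-\epsilon$.
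\begin{enumerate}
\item[(i)] Every coset of $D$ contains at most $L\max(1,\mu)$ points of $S$.
\item[(ii)] If $\mu\ge L$ and $\bias(S)\le1/L$, every coset of $D$ contains $(1\pm\epsilon)\mu$ points of $S$.
\item[(iii)] If $\mu'\ge L$ and $q^{k-d/2}\,\bias(S)\le1/L$, every coset of $D^\perp$ contains $(1\pm\epsilon)\mu'$ points of $S$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:equi} rests in turn on the next lemma, whose proof occupies Subsection II.F.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_0$ with the following property. Let $V$ be a split formed space of dimension $2N\ge4$. Let $\tau>0$, and let $f:V\to\mathbb{C}$ satisfy
\begin{equation}\label{eq:hyp}
\max_u|f(u)|\le\tau,\qquad \sum_u|f(u)|^2\le q^N\tau^2,\qquad \Big|\sum_uf(u)\omega(u)\Big|\le q^N\tau
\end{equation}
for every phase $\omega$. For $0<\epsilon\le1/2$, a random Lagrangian $C$ satisfies, with probability at least $1-\epsilon$,
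\[\max_{x\in V}\Big|\sum_{u\in x+C}f(u)\Big|\le(Nq/\epsilon)^{c_0\ln q}\,\tau .\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:I}}
Implied constants in this subsection depend on $q$ and $R$. For $r=r(n,k)+O(\ln n)$, the ratio $r/n$ stays in a compact subinterval of $(0,1-1/q)$. So $\mu_{r+1}/\mu_r$ lies between two constants greater than $1$, and $\mu_{r(n,k)}=\Theta(1)$. We use Theorem \ref{thm:equi} with $\epsilon=1/n$, so that $L=n^{O(1)}$.

\smallskip\noindent\emph{The upper bound.}
Choose an even $h=O(\ln n)$ with $q^{h/2}\ge L$, and $r=r(n,k)+O(\ln n)$ with $\mu_r\ge q^3L$. Let $S$ consist of the $u\in W$ that have $u_n=0$ and at most $r$ nonzero entries outside the first $h+1$ coordinates. Then $|S|\ge q^{-2}|B_r|$.

The vectors of $W$ supported on the first $h+1$ coordinates form a nondegenerate subspace of dimension at least $h$, and $S$ is a union of its cosets. Thus $\bias(S)\le1/L$ by Lemma \ref{lem:facts}(iii). Apply Theorem \ref{thm:equi}(ii) to $D=C\cap W$, using Lemma \ref{lem:red}; here $\mu\ge q^{-3}\mu_r\ge L$. With probability at least $1-1/n$ we get $D+S=W$, and then $\rho(C)\le r+h+3$.

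\smallskip\noindent\emph{Part (ii).}
Take $S=B_r$. The mean of a one-variable quadratic phase over $\F_q\setminus\{0\}$ has modulus at most $(\sqrt q+1)/(q-1)=(\sqrt q-1)^{-1}<1$. Conditioning on the support of $u$ gives
\[\bias(B_r)\le\E_{u\in B_r}(\sqrt q-1)^{-\wt(u)}=e^{-\Omega(n)}.\]
Since $\mu_r\ge L$, Theorem \ref{thm:equi}(ii) applies.

\smallskip\noindent\emph{The lower bound.}
Choose $a_1>0$ so that $r=r(n,k)+\lceil a_1\ln n\rceil$ has $\mu_r\le n^{1/5}$. Let $S=\pi(B_r\cap E)$ and $D=\pi(C)$, and condition on $\dim D$. If $x\in W$ is within distance $r$ of $C$, then $x+D$ meets $S$. So it suffices to find a coset of $D$ that misses $S$. Put
\[\kappa=|D|/|W|,\qquad \mu=\kappa|S|\le n^{1/4},\qquad j_0=\lceil n^{1/3}\rceil.\]

We claim that there is a constant $\gamma>0$ such that, for $j\le j_0$ and independent uniform $u_1,\dots,u_j\in S$, the following hold.
\begin{enumerate}
\item[(A)] If at least two of the scalars $c_i$ are nonzero, then $\Pr[\sum c_iu_i\in S]\le e^{-\gamma n}$.
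\item[(B)] If some $c_{il}\ne0$, then $\big|\E\,\chi\big(\sum_{i<l}c_{il}\ip{u_i}{u_l}+\sum_i\psi_i(u_i)\big)\big|\le e^{-\gamma n}$ for all functions $\psi_i:S\to\F_q$.
\end{enumerate}
Let $\delta=r/n$. Let $P$ give mass $1-\delta$ to $0$ and mass $\delta/(q-1)$ to each other element of $\F_q$. Lift each point of $S$ to a point of $B_r\cap E$; this preserves inner products. We have $|S|\ge q^{-2}|B_{r-1}|=\Omega(q^{nH_q(\delta)}/n)$, and $P^n\ge q^{-nH_q(\delta)}$ on $B_r$. So the lift of $u_i$ has density $O(n)$ with respect to $P^n$, and the $j$ densities together cost a factor $e^{o(n)}$.

Under $P^n$, the coordinates of the sum in (A) are independent. Each takes any given value with probability at most $\sum_aP(a)^2<1-\delta$. A word of $B_r+\F_q\one$ repeats some value at least $(1-\delta)n$ times, so Hoeffding's inequality gives (A).

For (B), fix all variables except $u_i$ and $u_l$. The kernel $\chi(c_{il}ab)$ on $L^2(P)$ has Hilbert-Schmidt norm $1$ and rank $q\ge2$. Its operator norm is therefore less than $1$, uniformly in our range of $\delta$. Its $n$th tensor power has exponentially small norm, which gives (B).

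Now let $g\in\{1,2\}$, take independent random $x_1,\dots,x_g\in W$, and put $X=\sum_{a=1}^g|S\cap(x_a+D)|$. We show that
\begin{equation}\label{eq:fact}
\E\,X(X-1)\cdots(X-j+1)=(g\mu)^j\pm e^{-\Omega(n)}\qquad(j\le j_0).
\end{equation}
The product counts tuples of distinct pairs $(a_i,u_i)$ with $u_i\in S\cap(x_{a_i}+D)$. Fix the labels $a_i$ in one of the $g^j$ ways. Call the first index carrying a label its \emph{leader}. For each of the $t$ other indices, let $w_i$ be $u_i$ minus the point of its leader. A given tuple is counted with probability $\kappa^{j-t}\Pr[\text{all }w_i\in D]$.

Put $\sigma(s)=\binom{s+1}2$ if $W$ is orthogonal, and $\sigma(s)=\binom s2$ if it is symplectic. Choosing vectors one at a time and using Lemma \ref{lem:facts}(ii), we find $(1\pm e^{-\Omega(n)})|W|^sq^{-\sigma(s)}$ independent $s$-tuples with isotropic span, for $s\le j_0$. By Witt's theorem, each lies in $D$ with probability
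\begin{equation}\label{eq:tuple}
(1\pm e^{-\Omega(n)})\,\kappa^sq^{\sigma(s)}.
\end{equation}
Note that $q^{j^2}\max(1,\mu)^j=e^{o(n)}$.

Consider first the tuples with independent $w_i$. Isotropy is the vanishing of the $\sigma(t)$ quantities $\ip{w_i}{w_l}$, $i<l$, and, in the orthogonal case, $Q(w_i)$. Every nontrivial linear combination of these is covered by (B). Indeed, a term $\ip{w_i}{w_l}$ contributes $\ip{u_i}{u_l}$, which nothing cancels. If there is no such term, a term $Q(w_i)$ couples $u_i$ to its leader. By Fourier inversion, a fraction $q^{-\sigma(t)}\pm e^{-\gamma n}$ of $S^j$ gives an isotropic span. Since $0\in S$, (A) shows that the $w_i$ are dependent for a fraction at most $q^je^{-\gamma n}$. By \eqref{eq:tuple}, the tuples with independent $w_i$ contribute $\mu^j\pm e^{-\Omega(n)}$.

For the remaining tuples, fix the indices of a basis of size $s<t$ among the $w_i$, and the coefficients that express the other $w_i$ in it. There are at most $2^jq^{j^2}$ choices. The tuple is then determined by $j-t+s$ of its points. Any further point $u_l$ is a combination of these. Its coefficients sum to $1$ over the indices with label $a_l$, and to $0$ over the others. As the pairs are distinct, at least two coefficients are nonzero. By (A), there are at most $e^{-\gamma n}|S|^{j-t+s}$ such tuples. By \eqref{eq:tuple}, their total contribution is $e^{-\Omega(n)}$. This proves \eqref{eq:fact}.

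Since $(2\mu)^{j_0}/j_0!\le e^{-j_0}$, the Bonferroni inequalities give $\Pr[X=0]=e^{-g\mu}+O(e^{-j_0})$. The left side equals $\E\,\eta^g$, where $\eta$ is the fraction of cosets of $D$ that miss $S$. Chebyshev's inequality now gives $\Pr[\eta=0]=O(e^{2\mu-j_0})\le1/n$. \qed

\subsection{Proof of Theorem \ref{thm:equi}}
Suppose first that $d=2k=2N$. Then $D=D^\perp$, and (iii) is the same as (ii). Part (i) is Lemma \ref{lem:key} with $f=1_S$ and $\tau=\max(1,\mu)$.

For (ii), we remove the large Fourier coefficients. Put $\hat S(y)=\E_{u\in S}\chi(\ip uy)$, so that
\[\frac{1_S(u)}{\mu}=q^{-N}\sum_y\hat S(y)\chi(-\ip uy),\qquad\sum_y|\hat S(y)|^2=\frac{q^N}{\mu}.\]
Let $\alpha=\mu^{-1/4}$ and $\Gamma=\{y:|\hat S(y)|\ge\alpha\}$. Then $0\in\Gamma$ and $|\Gamma|\le\alpha^2q^N$. Let $g$ be the part of the expansion with $y\in\Gamma$, and let $f=1_S/\mu-g$.

We have $|f|\le\alpha^4+\alpha^2$ and $\sum|f|^2\le\alpha^4q^N$. The quantity $q^{-N}|\sum f\omega|$ is at most $\alpha$ for a phase with $\beta=0$. For a quadratic phase it is at most $\bias(S)+\alpha^2$, by Lemma \ref{lem:facts}(iii). So \eqref{eq:hyp} holds with $\tau=2\alpha+\bias(S)\le3L^{-1/4}$.

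If $c$ is large enough, Lemma \ref{lem:key} shows that all coset sums of $f$ have modulus at most $\epsilon$, except with probability $\epsilon/2$. By \eqref{eq:point}, we have $D\cap\Gamma=\{0\}$ except with probability $q\alpha^2\le\epsilon/2$. In that case $g$ sums to $1$ on every coset of $D$. This proves (ii).

For general $k$, fix an isotropic $D_0\subseteq W$ of dimension $k$. Let $W'$ be $D_0^\perp/D_0$ with the negative of the induced form. The orthogonal sum $V=W\oplus W'$ has dimension $2N$, where $N=d-k$. It is split, because the graph of the quotient map $D_0^\perp\to W'$ is a Lagrangian.

Let $C$ be a random Lagrangian of $V$. By \eqref{eq:point}, $\Pr[C\cap W'\ne0]\le q^{1-k}\le1/2$. Condition on $C\cap W'=0$, which at most doubles any failure probability. Then $D=C\cap W=(C+W')^\perp$ has dimension $k$, and it is uniform by Witt's theorem. Moreover, $C$ projects bijectively onto the orthogonal complement $D^\perp$ of $D$ in $W$. For $x\in W$ we therefore have
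\[|S\cap(x+D)|=|S\cap(x+C)|,\qquad |S\cap(x+D^\perp)|=|(S+W')\cap(x+C)|.\]
In $V$, the set $S$ has size $\mu q^N$ and its bias is unchanged. The set $S+W'$ has size $\mu'q^N$ and bias $q^{k-d/2}\,\bias(S)$. All three claims follow from the first case, after increasing $c$. \qed

\subsection{Proof of Lemma \ref{lem:key}}
We may assume $\tau=1$. Put $K=40q^3$. We begin with a moment inequality that needs only pairwise independence.

\begin{lemma}\label{lem:sum}
Let $p=2^dm$ with integers $d,m\ge1$. Let $0\le Y_t\le X_t$, $t\in\F_q$, be random variables. Suppose that the $X_t$ are pairwise independent and that $\|X_t\|_{p/2^h}\le K^{-h}$ for $0\le h\le d$. Then
\[\E\Big(\sum_tY_t\Big)^p\le e^{m/10}\sum_t\E Y_t^p+2q^22^{-m}.\]
\end{lemma}
\begin{proof}
Let $a\ge b$ be the two largest $Y_t$. We may assume $a>0$, and we put $\vartheta=b/a$. Then $\sum Y_t\le a\min(q,e^{q\vartheta})$. If $10q\vartheta p\le m$, this gives $(\sum Y_t)^p\le e^{m/10}a^p$.

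Otherwise take the largest $s=p/2^h$, $1\le h\le d$, with $s\le10q\vartheta p$. Either $p=2s$ or $q\vartheta p<s/5$, and in both cases $(\sum Y_t)^p\le q^{2s}a^p$. Since $10q2^h\vartheta\ge1$, we obtain
\[\Big(\sum Y_t\Big)^p\le(10q^32^h)^sa^{p-s}b^s\le(10q^32^h)^s\sum_{t\ne t'}X_t^{p-s}X_{t'}^s.\]
For fixed $h$, the right side has mean at most $q^2(10q^32^hK^{-h})^s\le q^22^{-s}$. Summing over $h$ finishes the proof.
\end{proof}

\noindent\emph{Step 1: the walk.}
For a Lagrangian $C$ define a function on $V^2$ by
\[F(x,y)=\sum_{u\in x+C}f(u)\chi(\ip uy).\]
By \eqref{eq:hyp} and Parseval's identity, $|F|\le q^N$ and $\|F\|_2\le1$. We shall bound $\max|F|$.

For singular $v$, the space $C_v=(C\cap v^\perp)+\F_qv$ is a Lagrangian. If $C$ and the singular vector $v$ are independent and uniform, the law of $C_v$ is invariant under isometries, and hence uniform. Let $F'$ be the function attached to $C_v$. Summing first over $t$, and using $\ip vv=0$, we find
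\begin{equation}\label{eq:step}
\frac1q\sum_{s,t\in\F_q}\chi(-t\ip xv)F(x+sv,y+tv)=
\begin{cases}F'(x,y),&v\notin C,\\ qF'(x,y),&v\in C.\end{cases}
\end{equation}
For $\xi\in\F_q^2$ write $\xi v=(\xi_1v,\xi_2v)$. In both cases,
\begin{equation}\label{eq:abs}
|F'(z)|\le\frac1q\sum_{\xi\in\F_q^2}|F(z+\xi v)|\qquad(z\in V^2).
\end{equation}

\noindent\emph{Step 2: restrictions of $F$.}
There are $q+1$ \emph{directions} $\xi$, each with a complement $\xi^*$. They are $\xi=(1,\beta)$ with $\xi^*=(0,1)$, and $\xi=(0,1)$ with $\xi^*=(1,0)$. In the last case we set $\beta=0$. For a fixed direction and $y\in V$, put
\[\varphi_y(w)=F(\xi^*y+\xi w),\qquad A_m(y)=\|\varphi_y\|_m.\]
Thus $\|A_m\|_m=\|F\|_m$. Let $A'_m$ be defined in the same way from $F'$. For every $v\in V$, singular or not, put
\begin{align*}
(U_v\varphi)(w)&=\chi(-\beta\ip wv)\varphi(w+v),&
\Phi_y(v)&=\E_w\,(U_v\varphi_y)(w)\,\overline{\varphi_y(w)},\\
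G_m(y,v)&=\Big\|\frac1q\sum_s|\varphi_y(\cdot+sv)|\Big\|_m,&
Z(y,v)&=\Big(\frac1q\sum_s|\Phi_y(sv)|\Big)^{1/2}.
\end{align*}
Clearly $G_m(y,v)\le A_m(y)$ and $Z(y,v)\le A_2(y)$.

\begin{lemma}\label{lem:lines}
Let $m\ge4$. For singular $v$,
\begin{equation}\label{eq:lines}
A'_m(y)\le\sum_tG_m(y+tv,v),\qquad A'_2(y)\le\sum_tZ(y+tv,v).
\end{equation}
For fixed $y$ and $v$ uniform in $V$,
\begin{align}
\E_v\,G_m(y,v)^m&\le q\,(0.6)^mA_m(y)^m+q^210^{m/2}A_{m/2}(y)^m,\label{eq:G}\\
\E_v\,Z(y,v)^m&\le(0.8)^mA_2(y)^m+16qA_2(y)^{m-2}.\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
The first bound in \eqref{eq:lines} follows from \eqref{eq:abs}. For the second, evaluate the left side of \eqref{eq:step} at $\xi^*y+\xi w$. After reindexing, it equals
\[\sum_t\chi(-t\ip wv)\,\frac1q\sum_s(U_{sv}\varphi_{y+tv})(w)
\quad\text{or}\quad
\sum_t\frac1q\sum_s\chi(-s\ip yv)(U_{sv}\varphi_{y+tv})(w),\]
according as $\xi=(1,\beta)$ or $\xi=(0,1)$. Since $\ip vv=0$, the unitary operators $U_{sv}$ satisfy $U_{sv}U_{s'v}=U_{(s+s')v}$. So the term with index $t$ has $2$-norm at most $Z(y+tv,v)$.

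For \eqref{eq:G}, let $a\ge b$ be the two largest of the $q$ numbers $|\varphi_y(w+sv)|$. Their mean is at most $0.6a$ if $b\le a/10$, and at most $\sqrt{10ab}$ otherwise. Take $m$th powers, sum over the possible positions of $a$ and $b$, and use the pairwise independence of the points $w+sv$.

For \eqref{eq:Z}, we first show that
\begin{equation}\label{eq:auto}
\E_v|\Phi_y(v)|^2\le A_2(y)^2.
\end{equation}
Assume that $\beta=0$ or that $V$ carries a form $Q$. Then $|\Phi_y|$ is the modulus of the autocorrelation of $\psi(w)=\chi(-\beta Q(w))\varphi_y(w)$. Hence $\E|\Phi_y|^2=\sum_z|\hat\psi(z)|^4$, where $\hat\psi(z)=\E_w\psi(w)\chi(\ip wz)$. It suffices to show that $|\hat\psi|\le1$. If $\xi=(0,1)$, the nonzero values of $\hat\psi$ are values of $f$. If $\xi=(1,\beta)$, write $w=u+c$ with $c\in C$. The identity $\ip u{u+c}-Q(u+c)=Q(u)-Q(c)$ gives
\[\hat\psi(z)=\Big(q^{-N}\sum_uf(u)\chi\big(\beta Q(u)+\ip u{y+z}\big)\Big)\cdot\E_{c\in C}\,\chi\big(\ip cz-\beta Q(c)\big),\]
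which has modulus at most $1$ by \eqref{eq:hyp}.

In the remaining case $V$ is symplectic, $q$ is odd and $\beta\ne0$. For $c\in C$ we have $\varphi_y(w+c)=\chi(\beta\ip wc)\varphi_y(w)$. Replacing $w$ by $w+c$ gives $\Phi_y(v)=\chi(2\beta\ip vc)\Phi_y(v)$. So $\Phi_y$ vanishes off $C$, and $\E|\Phi_y|^2\le q^{-N}A_2(y)^4$. The function $A_2$ is constant on each of the $q^N$ cosets of $C$, and $\|A_2\|_2\le1$. Thus $A_2(y)^2\le q^N$, and \eqref{eq:auto} follows.

We may assume $A_2(y)>0$. By \eqref{eq:auto} and Markov's inequality, except with probability $16q/A_2(y)^2$ we have $|\Phi_y(sv)|\le A_2(y)^2/4$ for all $s\ne0$. In that case $Z(y,v)^2\le\frac58A_2(y)^2$. This proves \eqref{eq:Z}.
\end{proof}

\noindent\emph{Step 3: mixed norms decrease.}
Let $m_0\ge4$ be an even integer, to be chosen later. Put
\[J=\lceil\log_2N\rceil,\qquad m_j=2^jm_0\quad(-1\le j\le J),\qquad\Lambda=(2K)^{m_0}.\]
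Call $C$ \emph{$\lambda$-regular} if, in every direction,
\begin{align}
\|A_{m_i}\|_{m_j}&\le\lambda K^{i+j}&&(0\le i\le j\le J),\label{eq:Ra}\\
\|A_2\|_{m_j}&\le\lambda K^j/\Lambda&&(0\le j\le J).\label{eq:Rb}
\end{align}

\begin{lemma}\label{lem:drift}
Let $C$ be $\lambda$-regular with $\lambda\ge\Lambda^2$, and let $v$ be a random singular vector. Then $C_v$ is $2^{-1/m_J}\lambda$-regular except with probability
\[10q^5(q+1)(J+2)^2(0.9)^{m_0/2}.\]
\end{lemma}
\begin{proof}
H\"older's inequality gives $\|X\|_{m_0/2}^{m_0-1}\le\|X\|_1\|X\|_{m_0}^{m_0-2}$ for every $X$, and hence
\[\|X\|_{m_0/2}\le\frac1{2K}\big(\|X\|_{m_0}+\Lambda\|X\|_2\big).\]
Taking $X=\varphi_y$ shows that \eqref{eq:Ra} also holds for $i=-1$ and $j\ge0$. Taking $X=A_2$, and using $\|A_2\|_2\le1\le\lambda/\Lambda^2$, shows that \eqref{eq:Rb} also holds for $j=-1$.

Fix one of the inequalities in the definition of regularity. Let $\nu$ be its right side and $p=m_j$. Let $\theta$ be its left side for $C_v$, divided by $\nu$. We claim that
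\begin{equation}\label{eq:theta}
\E\,\theta^p\le5q^5(0.9)^{m_0/2}.
\end{equation}
We first apply \eqref{eq:abs} or \eqref{eq:lines}. Their right sides are nonnegative and are defined for all $v\in V$. By Lemma \ref{lem:facts}(ii), we may then take $v$ uniform in $V$ at the cost of a factor $q$.

\emph{Case 1: \eqref{eq:Ra} with $i=j$.} Here $\theta=\|F'\|_p/\nu$. Let $a\ge b$ be the two largest of the numbers $|F(z+\xi v)|$. The right side of \eqref{eq:abs} is at most $0.6a$ if $b\le a/(10q)$, and at most $\sqrt{10q^3ab}$ otherwise. For distinct $\xi,\zeta\in\F_q^2$,
\[\E_{z,v}|F(z+\xi v)F(z+\zeta v)|^{p/2}=\|A_{p/2}\|_p^p\le(\nu/K)^p,\]
where $A_{p/2}$ is taken in the direction proportional to $\xi-\zeta$. Therefore
\[\E\,\theta^p\le q\Big(q^2(0.6)^p+q^4\big(\sqrt{10q^3}/K\big)^p\Big)\le2q^5(0.6)^p.\]

\emph{Case 2: \eqref{eq:Ra} with $i<j$.} Let $m=m_i$. For independent uniform $y,v\in V$, put $X_t=A_m(y+tv)/\nu$ and $Y_t=G_m(y+tv,v)/\nu$. These satisfy the hypotheses of Lemma \ref{lem:sum}, by \eqref{eq:Ra}. The pair $(y+tv,v)$ is uniform, and $G_m^p\le A_m^{p-m}G_m^m$. So \eqref{eq:G}, H\"older's inequality and $\|A_{m/2}\|_p\le\nu/K$ give
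\[\E Y_t^p\le q(0.6)^m+q^2(\sqrt{10}/K)^m\le2q^2(0.6)^m.\]
By Lemma \ref{lem:sum}, $\E\,\theta^p\le4q^4(0.9)^m$.

\emph{Case 3: \eqref{eq:Rb}.} Let $m=m_0/2$, $X_t=A_2(y+tv)/\nu$ and $Y_t=Z(y+tv,v)/\nu$. Lemma \ref{lem:sum} applies, by \eqref{eq:Rb} and its extension to $j=-1$. Since $\nu\ge\Lambda$, inequality \eqref{eq:Z} with exponent $p$ gives
\[\E Y_t^p\le(0.8)^p+16q\nu^{-2}\le17q(0.8)^m.\]
As $0.8e^{1/10}<0.9$, we get $\E\,\theta^p\le19q^3(0.9)^m$.

This proves \eqref{eq:theta}. Since $p\le m_J$, Markov's inequality gives $\Pr[\theta>2^{-1/m_J}]\le2\,\E\,\theta^p$. There are at most $(q+1)(J+2)^2$ inequalities, and the union bound finishes the proof.
\end{proof}

\noindent\emph{Step 4: conclusion.}
Let $T=m_JN\lceil\log_2q\rceil$. Since $|F|\le q^N$, every Lagrangian is $2^{T/m_J}\Lambda^2$-regular. Start from a random Lagrangian and take $T$ independent steps of the walk. The result is again uniform. By Lemma \ref{lem:drift}, it is $\Lambda^2$-regular except with probability
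\[(Nq)^{O(1)}\,m_0\,(0.9)^{m_0/2}.\]
This is at most $\epsilon$ for some $m_0=O(\ln(Nq/\epsilon))$, where all implied constants are absolute. For a $\Lambda^2$-regular Lagrangian, $m_J\ge4N$ gives
\[\max|F|\le q^{4N/m_J}\|F\|_{m_J}\le q\Lambda^2K^{2J}=q^{O(\ln(Nq/\epsilon))}.\]
Taking $y=0$ in $F(x,y)$ proves Lemma \ref{lem:key}. \qed

\subsection{Unimodular lattices}
By comparing volumes, a lattice of determinant $1$ in $\mathbb{R}^n$ has covering radius at least $\varrho=\sqrt{n/(2\pi e)}$. Rogers \cite{Rog} showed that this is asymptotically attained. It is still attained when all inner products are required to be integers.

\begin{cor}\label{cor:lat}
For every large $n$ there is an integral lattice of determinant $1$ in $\mathbb{R}^n$ with covering radius at most $\sqrt{n/(2\pi e)}+O(n^{-1/2}\ln^4n)$.
\end{cor}
\begin{proof}
Adding a summand $\Z$ increases the squared covering radius by $1/4$, so we may assume $4\mid n$. Take a prime $p\in[n^2,2n^2]$. Then $\F_p^n$ contains self-dual codes. In Theorem \ref{thm:equi} with $\epsilon=1/2$ we have $L=e^{O(\ln^2n)}$.

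Put $I=\lceil2\sqrt p\,(1+\ln p)\rceil$. For $h=O(\ln^2n)$ let
\[S=\{a\in\Z^{n-h}:\ |a|\le\varrho\sqrt p+\sqrt n/2\}\times\{0,\dots,I-1\}^h,\]
where $|a|$ is the Euclidean length. This set injects into $\F_p^n$. A quadratic Gauss sum modulo $p$ over an interval of length at most $p$ has modulus at most $\sqrt p\,(1+\ln p)$, by the usual completion argument. Hence $\bias(S)\le2^{-h}$. Moreover, $|S|/p^{n/2}$ is at least the volume of a ball of radius $\varrho$ in $\mathbb{R}^{n-h}$, which is $\Theta(n^{-1/2}e^{h/2})$.

For a suitable $h$, Theorem \ref{thm:equi}(ii) therefore gives a self-dual code $C$ with $C+S=\F_p^n$. The Construction A lattice $p^{-1/2}\{z\in\Z^n:z\bmod p\in C\}$ is integral and has determinant $1$ (see \cite{CS}). Rounding to $p^{-1/2}\Z^n$ shows that its covering radius is at most
\[\sqrt{n/(4p)}+\Big(\big(\varrho+\sqrt{n/(4p)}\big)^2+hI^2/p\Big)^{1/2}=\varrho+O(n^{-1/2}\ln^4n).\qedhere\]
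\end{proof}

\section{Symplectic self-orthogonal codes beyond capacity}

\subsection{Connection with quantum stabilizer codes}
Give $\F_q^{2n}$ the symplectic form $\ip{(a|b)}{(a'|b')}=a\cdot b'-a'\cdot b$. The symplectic weight of $(a|b)$ is the number of $i$ with $(a_i,b_i)\ne(0,0)$. A self-orthogonal code $C$ of dimension $n-k$ defines an $[[n,k]]$ stabilizer code \cite{CRSS,AK}. In this section $k$ denotes the number of encoded qudits.

Pauli errors correspond to vectors, and syndromes to cosets of $C^\perp$. Two errors act in the same way on the code exactly when they lie in the same coset of $C$. We call such a coset a \emph{class}; each syndrome consists of $q^{2k}$ classes. The lists in \cite{JXZ} count errors, while those in \cite{BGG} count classes. We estimate both.

\subsection{List sizes of random symplectic self-orthogonal codes}

\begin{thm}[Main Theorem II]\label{thm:II}
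For every prime power $q$ there is a constant $a$ with the following property. Let $0\le k\le n-2$, and let $S\subseteq\F_q^{2n}$ be any set of errors with $M:=|S|/q^{n-k}\ge n^a$. If $q$ is even, assume also that $q^k\ge n^a$. Let $C$ be a random symplectic self-orthogonal code of dimension $n-k$. Then, with probability at least $1-2/n$, the following hold for every syndrome.
\begin{enumerate}
\item[(i)] The number of errors in $S$ with that syndrome is $(1\pm1/n)M$.
\item[(ii)] The number of classes that they represent lies between $n^{-a}\min(M,q^{2k})$ and $\min(2M,q^{2k})$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:equi} with $d=2n$, subspace dimension $n-k$ and $\epsilon=1/n$. Choose $a$ so that $n^a\ge2L$ for all $n\ge2$. Here $\mu'=M$ and $\mu=M/q^{2k}$.

The bias condition in Theorem \ref{thm:equi}(iii) reads $q^{-k}\,\bias(S)\le1/L$. It holds for odd $q$ because $\bias(S)=0$, and for even $q$ by assumption. This gives (i) and the upper bound in (ii). By Theorem \ref{thm:equi}(i), each class contains at most $L\max(1,M/q^{2k})$ errors of $S$. Dividing $M/2$ by this number gives the lower bound in (ii).
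\end{proof}

For example, let $S$ be the symplectic ball of radius $\delta n$, with $\delta\in(0,1/2)$ fixed. Suppose that $k/n$ tends to a limit in $(0,1)$ that exceeds $1-H_q(\delta)-\delta\log_q(q+1)$. The converse in \cite{JXZ} says that every such code has some syndrome with exponentially many errors in $S$. Theorem \ref{thm:II} says that for almost every code this is true of all syndromes, and that it remains true when equivalent errors are identified.

Some assumption on $k$ is needed in even characteristic. Let $q=2$ and $k=0$, and let $Q$ be the symplectic weight modulo $2$. This is a quadratic form whose polar form is the symplectic one. It is linear on every self-dual $C$, so $Q=\ip{\cdot}{x}$ on $C$ for some $x$. Then $Q$ is constant on $x+C$, which is the shadow of $C$ \cite{Rains}. The set $\{Q=0\}$ has density $1/2+o(1)$, yet it contains all of this coset or none of it. The same example shows that the bias condition in Theorem \ref{thm:equi}(ii) cannot be dropped.

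\end{document}
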